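# Analyticity and third-order transition in the large deviations of the Sherrington–Kirkpatrick free energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the growth rate $\Phi(n,\beta)$ of the $n$-th moment of the partition function of the Sherrington–Kirkpatrick model, and locate all its singularities for $n>0$ at positive temperature. The function is real analytic off three curves, in particular throughout the phase of full replica symmetry breaking. Across the de Almeida–Thouless line the transition is exactly of third order, and we compute its amplitude. Above the critical temperature there is a single first-order line, which ends at $n=2$. In the broken phase $\Phi$ is smooth up to the whole boundary, critical point included. The $n^5$ law is therefore the first term of an expansion valid to all orders, jointly in $n$ and $T_c-T$. For $T<T_c$ the large deviation function is analytic at every free energy below the typical one, with exactly one exception.

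## I. Introduction

The moments of the partition function of a disordered system are dominated by rare samples. There are several reasons to ask how regularly they depend on their order $n$.

- A singularity in $n$ is a phase transition among rare samples, and it shows up in the large deviation function.
- Quantitative predictions are obtained by resumming power series. One needs to know that the function has such an expansion, and where its next singularity lies.
- The order of the transition at which replica symmetry breaks is a fine test of the hierarchical solution.

We consider the Sherrington–Kirkpatrick model in zero field, with independent standard Gaussian couplings:

$$Z_J=\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\frac{\beta}{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big),\qquad \Phi(n,\beta)=-\lim_{N\to\infty}\frac{\ln \overline{Z_J^{\,n}}}{\beta nN}.\tag{1}$$

We write $T=1/\beta$ and $\tau=1-T$. The value $\Phi(0,\beta)=f_{typ}$ is the typical free energy.

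Kondor [2] found $\Phi(n)-f_{typ}\propto n^5$ near $T_c=1$. Parisi and Rizzo [1] extended this law to all $T<1$ by formal expansion, identified its coefficient, and computed a double series in $n$ and $\tau$. They also drew a phase diagram in the $(n,T)$ plane. It contains a first-order line for $T>1$, found by numerical search (see [3] for integer $n$), and a de Almeida–Thouless (dAT) line for $T<1$, across which they predicted a third-order transition.

The rigorous theory starts from Talagrand's variational formulas for $\Phi$ [4]; see also [5,6]. Lopatto [7] proved that the equilibrium Parisi measure has interval support. Aronow and Lopatto [8] proved upper and lower bounds of order $n^5$. The closest work is that of Pei [9], who proved $\Phi(n)-f_{typ}=c_5n^5(1+o(1))$ at each fixed $\beta>1$, with the predicted constant. Using an inequality from [10], Pei also showed that for $0<n<1$ a single dAT threshold separates the replica-symmetric (RS) regime from one with interval support.

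These results give the leading term at $n=0$ and the position of the dAT line. To our knowledge they leave open the order of the transition, the existence of further singularities inside the phase of replica symmetry breaking (RSB), the validity of the double series, and the global diagram for $n>1$. We settle these four questions.

The main idea is to treat the two ends of the support as unknowns of a free boundary problem. We choose the equations so that they remain nondegenerate when the support shrinks to a point, when it reaches the origin, and when both happen at once.

Section II gives the variational formulas and states the results. Section III treats the RS phase and Section IV the RSB phase. Section V concludes. Three lemmas are proved in the appendices.

## II. Sample complexity and the variational formulas

### A. The functionals

Put $P=-\beta\Phi$ and measure overlaps by $t=\beta^2q$. Let $\langle\cdot\rangle_{n,t}$ denote the average with density proportional to $e^{-x^2/2t}\cosh^n x$, and let $Q_n(t)=\langle\tanh^2\rangle_{n,t}$. With $g$ standard Gaussian, the RS functional is

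$$\begin{aligned}P_{RS}(t)&=\ln2+\frac{\beta^2}4-\frac t2+\frac{(1-n)t^2}{4\beta^2}+\frac1n\ln E\cosh^n(\sqrt t\,g)\\&=\ln2+\frac{\beta^2}4+\frac{n-1}2\int_0^t\Big(Q_n(s)-\frac s{\beta^2}\Big)ds .\end{aligned}\tag{2}$$

For a bounded function $\alpha$ on $[0,\beta^2]$, let $\varphi$ solve

$$\varphi_t+\tfrac12(\varphi_{xx}+\alpha\varphi_x^2)=0,\qquad\varphi(\beta^2,x)=\ln2\cosh x,$$

and set

$$\mathcal P(\alpha)=\varphi(0,0)-\frac1{2\beta^2}\int_0^{\beta^2}t\,\alpha(t)\,dt.\tag{3}$$

We use the following known formulas.

- For $n\ge1$, $P=\max_{0\le t\le\beta^2}P_{RS}(t)$ [4].
- For $0\le n<1$, $P$ is the minimum of $\mathcal P$ over nondecreasing right-continuous $\alpha$ with values in $[n,1]$. The minimizer is unique ([4], [6, Theorem 2.1]; $n=0$ is the Parisi formula).

The function $q(x)$ of [1] is the inverse of $q\mapsto\alpha(\beta^2q)$. A single step from $n$ to $1$ at time $t$ gives $\mathcal P=P_{RS}(t)$.

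### B. Results

For $\beta>1$ the equation $Q_n(t)=t/\beta^2$ has one positive solution $t_*$ (Lemma 2). Put $\Phi_{RS}=-P_{RS}(t_*)/\beta$. With averages taken at $(n,t_*)$, define

$$\lambda=\langle\operatorname{sech}^4\rangle-\beta^{-2},\qquad K=\langle\operatorname{sech}^6\rangle,\qquad m_*=\frac{2\langle\tanh^2\operatorname{sech}^4\rangle}K.\tag{4}$$

The dAT line $n=n_{dAT}(\beta)$ is the zero set of $\lambda$. The RSB region is

$$\mathcal R=\{\beta>1,\ 0<n<n_{dAT}(\beta)\}.$$

Its closure $\overline{\mathcal R}$ also contains the dAT line, the edge $n=0$, and the critical point $(n,\beta)=(0,1)$. We call a function *smooth on* $\overline{\mathcal R}$ if all its partial derivatives extend continuously from $\mathcal R$ to $\overline{\mathcal R}$.

**Theorem.**

**(a)** There is an analytic decreasing function $n_c:(0,1)\to(2,\infty)$, with $n_c(1-)=2$, such that $\Phi$ is real analytic at a point of the quadrant $n,\beta>0$ if and only if the point lies on none of the curves

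$$\{\beta<1,\ n=n_c(\beta)\},\qquad\{\beta=1,\ n\le2\},\qquad\{\beta>1,\ n=n_{dAT}(\beta)\}.$$

Across the first curve $\partial_n\Phi$ jumps.

**(b)** Near the dAT line $\Phi$ is $C^2$, and $\partial_n^3\Phi$ jumps at every point of the line. On the line, $n<m_*<1$ and $\partial_n\lambda<0$. Above it $\Phi=\Phi_{RS}$, while for $\delta=n_{dAT}(\beta)-n\downarrow0$,

$$\Phi-\Phi_{RS}=\frac{(1-n)\,\lambda^3}{48\,\beta K^2(m_*-n)(1-m_*)}+O(\delta^4).\tag{5}$$

**(c)** $\Phi$ is smooth on $\overline{\mathcal R}$. There is a function $\Phi_7$, also smooth on $\overline{\mathcal R}$, such that in the whole region

$$\Phi(n,\beta)=f_{typ}(\beta)+c_5(\beta)\,n^5+n^7\Phi_7(n,\beta),\qquad c_5=-\frac9{640}\beta^5\big(T\dot q(0)\big)^3<0.\tag{6}$$

Here $\dot q(0)$ is the equilibrium slope, extended by continuity to $\beta=1$. In particular, at the critical point $\Phi$ has an asymptotic expansion to all orders in $(n,\tau)$, uniformly for $0\le n\le n_{dAT}$. It contains no term $n^j\tau^k$ with $j=1,2,3,4,6$.

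The sample complexity is $L(f)=\lim N^{-1}\ln\operatorname{Prob}(f_J\le f)$, where $f_J=-(\beta N)^{-1}\ln Z_J$.

**Corollary.** Let $\beta>1$. Then $L$ exists on $(-\infty,f_{typ})$ and is real analytic there except at one point, where it is $C^2$ and $L'''$ jumps. With $y=(f_{typ}-f)^{1/5}$,

$$L=-5\beta\,6^{-6/5}|c_5|^{-1/5}\,y^6+y^8L_8(y),$$

where $L_8$ is $C^\infty$ up to $y=0$.

### C. Tools

Write $u=\varphi_x$, $C=\varphi_{xx}$ and $D=\varphi_{xxx}$. Let $dX=\alpha u\,dt+dB$ with $X_0=0$, and put $[F]_t=E\,F(t,X_t)$.

The following facts are standard [11,12]. They follow from the maximum principle and Itô's formula, for any bounded $\alpha$. The function $u$ is odd, $C>0$, and $u=\tanh x$ on a final interval where $\alpha=1$. The function $u$ and all its $x$-derivatives are bounded. They, and the averages of polynomials in them, are Lipschitz in $\alpha$ for the $L^1$ norm. Along $X$,

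$$du=C\,dB,\qquad dC=D\,dB-\alpha C^2dt,\qquad dD=D_x\,dB-3\alpha CD\,dt.$$

More generally, for each polynomial $F$ in $u,C,D,\dots$ there are polynomials $F_0,F_1$ with

$$\tfrac d{dt}[F]_t=[F_0]_t+\alpha(t)[F_1]_t.\tag{7}$$

Define

$$G(t)=[u^2]_t-\frac t{\beta^2},\qquad \mu(t)=\frac{[D^2]_t}{2[C^3]_t},$$

$$S(t,m)=[D^2-2mC^3]_t,\qquad S_1(t,m)=[D_x^2-12mCD^2+6m^2C^4]_t .$$

Then $G(0)=0$, $G'=[C^2]-\beta^{-2}$ and $G''=S(t,\alpha(t))$. On an interval where $\alpha=m$ we also have $G'''=S_1(t,m)$. The first variation of $\mathcal P$ is

$$\tfrac d{d\theta}\mathcal P(\alpha+\theta\eta)\big|_{\theta=0}=\tfrac12\int\eta\,G\,dt.\tag{8}$$

For $n<1$ write $\alpha(t)=n+(1-n)\nu[0,t]$, with $\nu$ a probability measure. By (8) and the convexity of $\mathcal P$ [11], $\alpha$ is optimal if and only if

$$\nu\text{ is supported on the minimizers of }t\mapsto\int_t^{\beta^2}G.\tag{9}$$

We need the crossing property discovered by Lopatto [7]. Appendix A proves it in the following form.

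**Lemma 1.** Let $\alpha$ be nondecreasing with values in $[0,1]$, let $t>0$, and let $\alpha(t-)\le m\le\alpha(t)$. If $S(t,m)=0$, then $S_1(t,m)>0$. If $m=1$, then $S(t,m)<0$.

## III. The replica-symmetric phase

### A. Counting the solutions

**Lemma 2.** For $n\ge0$, consider $Q_n(t)-t/\beta^2$ on $t>0$.

1. If $\beta\le1$ and $n\le2$, it is negative.
2. If $\beta>1$, or if $\beta=1$ and $n>2$, it has exactly one zero. The zero is simple, and the sign changes there from $+$ to $-$.
3. If $\beta<1$ and $n>2$, it has at most two zeros, counted with multiplicity. It is negative near $0$ and for $t\ge\beta^2$.

*Proof.* In this proof $u=\tanh x$, $C=\operatorname{sech}^2x$ and $v=u/x$. Put

$$\Omega(x)=x\int_0^x\cosh^n,\qquad k(x)=\frac{u^2\cosh^nx}{\Omega(x)}.$$

Integration by parts gives $t\int_0^\infty e^{-x^2/2t}\cosh^n x\,dx=\int_0^\infty e^{-x^2/2t}\Omega\,dx$. Hence $Q_n(t)-t/\beta^2$ is a positive smooth multiple of

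$$\int_0^\infty e^{-x^2/2t}\,\Omega\,(k-\beta^{-2})\,dx.$$

By Descartes' rule for Laplace transforms [13], the number of its zeros, with multiplicity, is at most the number of sign changes of $k-\beta^{-2}$. Its sign for small $t$ is that of $k-\beta^{-2}$ for small $x$, and it is negative for $t\ge\beta^2$ because $Q_n<1$. Also $k(0+)=1$ and $k(\infty)=0$. It therefore suffices to show that $k$ decreases strictly when $n\le2$, and increases and then decreases when $n>2$.

For $n\le1$, $k$ is $v$ times the average of $1-(1-n)u^2$ over $[0,x]$ with weight $\cosh^n$. Both factors are positive and nonincreasing, and $v$ decreases strictly.

For any $n$, differentiating $u^2\cosh^nx/x$ shows that $k$ is the same weighted average of

$$\kappa=2v-v^2+(n-2)u^2v.$$

It is enough to prove the required shape for $\kappa$. Put $\sigma=v/C=\sinh(2x)/2x$ and $r=u^2/(1-v)$. Then

$$x\kappa'=(1-v)(v-C)\Big[(n-2)\,r\,\frac{3-\sigma}{\sigma-1}-2\Big].$$

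The function $\sigma$ increases from $1$. Since $r=xu^2/(x-u)$ and $(xu^2)'/(x-u)'=1+2/\sigma$, the function $r$ decreases from $3$.

If $n>2$, the bracket decreases from $+\infty$ while $\sigma<3$, and is negative afterwards. So $\kappa'$ changes sign once.

If $1\le n\le2$, the bracket is always negative. This is clear for $\sigma\le3$. For $3<\sigma\le7$, use $(\sigma-3)/(\sigma-1)\le2/3$ and $r<3$. For $\sigma>7$ we have $x>2$, so $v<1/2$ and $r<2$. ∎

The derivatives of $\langle F\rangle_{n,t}$ in $n$ and $t$ are the covariances of $F$ with $\ln\cosh x$ and $x^2/2t^2$. Both are strictly positive for $F=\tanh^2$ and strictly negative for $F=\operatorname{sech}^4$.

### B. The high-temperature region

Let $\beta\le1$. For $n<1$, the choice $\alpha\equiv1$ has $G'\le0$ and satisfies (9). For $1\le n\le2$, Lemma 2 puts the maximum of (2) at $t=0$. In both cases $P=\ln2+\beta^2/4$, the paramagnetic value.

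Now let $\beta<1$, and let $\Delta(n,t)$ be the integral in (2). For $t>0$ it increases strictly with $n$ and $\beta$. Moreover $Q_n(s)\to1$ as $n\to\infty$. So $\max_t\Delta>0$ exactly when $n>n_c$, for some finite $n_c\ge2$.

As $n\downarrow n_c$ the maximizers stay away from $0$, since $Q_n(s)/s\to1<\beta^{-2}$ as $s\to0$, locally uniformly in $n$. Hence $\Delta(n_c,\cdot)$ attains its maximum $0$ at a positive point, and the integrand is positive somewhere. By Lemma 2, $n_c>2$. For $n\ge n_c$ the positive maximizer is the larger of two simple zeros, which we again call $t_*$. It is analytic in $(n,\beta)$.

Near the threshold we therefore have

$$P=\ln2+\frac{\beta^2}4+\frac{n-1}2\max\{0,\Delta(n,t_*)\}.$$

The derivatives of $\Delta(n,t_*)$ in $n$ and $\beta$ are positive. Thus $n_c$ is analytic and decreasing, $\partial_nP$ jumps across it, and $P$ is analytic on either side.

### C. At the critical temperature

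For $n>2$, Lemma 2 gives a simple zero at $\beta=1$ with $\Delta(n,t_*)>0$. Both properties persist for nearby $\beta$. So $P$ is analytic at these points, and $n_c(1-)=2$.

For $0<n<2$ with $n\ne1$, and $\beta$ slightly above $1$, the solution is RS (Sections III D and IV A). By (2) and Lemma 2 it differs from the paramagnetic value, which holds for $\beta<1$. So $P$ is not analytic at $\beta=1$. The singular set is closed, and hence also contains the points $n=1$ and $n=2$.

### D. The low-temperature region

Let $\beta>1$. The uniqueness of the dAT threshold is due to Pei [9]; we give a short proof, since we also need transversality.

By Lemma 2, $t_*$ is analytic and $\partial_nt_*>0$. Hence $\partial_n\lambda<0$.

Take for $\alpha$ the step from $n$ to $1$ at $t_*$. The law of $X_{t_*}$ is $\langle\cdot\rangle_{n,t_*}$, so

$$G(0)=G(t_*)=0,\qquad G'(t_*)=\lambda,\qquad\mu(t_*)=m_*.$$

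At $n=0$, $G$ is strictly convex on $[0,t_*]$, so $\lambda>0$. At $n=1$ it is strictly concave by Lemma 1, so $\lambda<0$. Thus $\lambda$ has a unique zero $n_{dAT}(\beta)\in(0,1)$, analytic in $\beta$.

For fixed $n\in(0,1)$ and $\beta\downarrow1$, Lemma 2 gives $t_*\to0$. Then $G''=-2n+O(t_*)<0$ on $(0,t_*)$, and $\lambda<0$. Hence $n_{dAT}(1+)=0$.

For $n\ge1$, equation (2) and Lemma 2 give $\Phi=\Phi_{RS}$. Proposition 3 extends this to $n\ge n_{dAT}$. So $\Phi$ is analytic above the dAT line.

## IV. The replica-symmetry-breaking phase

### A. The order parameter

The description of the support below is due to Lopatto [7] for $n=0$ and to Pei [9] for $n>0$. We include the proof because the strict inequalities are essential later.

**Proposition 3.** Let $\beta>1$ and $0\le n<1$. The support of the optimal $\nu$ is an interval $[a,b]$, and $a=b=t_*$ if and only if $n\ge n_{dAT}$. If $n\le n_{dAT}$, then:

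1. $\{t:G(t)=G'(t)=0\}=[a,b]$;
2. $\alpha=\mu$ on $[a,b)$, $\mu$ is $C^1$ on $[a,b]$, and $\mu(b)<1$;
3. $a=0$ if $n=0$, while $a>0$ and $\mu(a)>n$ if $n>0$.

*Proof.* Since $G(\beta^2)<0$, condition (9) excludes $\beta^2$ from the support. It gives $G=0$ and $G'\le0$ at each point of the support.

In a gap between two such points, Lemma 1 forbids a local maximum of $G'$. Then $G'<0$ throughout the gap, which is impossible because $G$ vanishes at both ends. So the support is an interval.

We have $b>0$, because $\alpha\equiv1$ gives $G'(0)>0$. By Lemma 1, $\mu(b)<1$, and $G$ is strictly concave, hence negative, after $b$.

If $a=b$, then $a=t_*$ and $\lambda\le0$. Conversely, suppose $\lambda\le0$ and take the step at $t_*$. By Lemma 1, $G$ is concave and then convex on $[0,t_*]$, where either part may be empty. Since $G(0)=G(t_*)=0$ and $G'(t_*)\le0$, we get $G\ge0$ there. After $t_*$ we have $G\le0$ by concavity. So (9) holds.

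If $a<b$, then $G\equiv0$ on $[a,b]$. Hence $\alpha=\mu$ on $[a,b)$, and (7) shows that $\mu$ is $C^1$ on $[a,b]$. As $\mu(0)=0$, we have $a>0$ when $n>0$. When $n=0$, a positive $a$ would make $G$ strictly convex on $[0,a]$ and force $G'(a)>0$.

Finally, let $0<n\le n_{dAT}$, so that $G(0)=G(a)=G'(a)=0$. By Rolle's theorem $S(t,n)$ vanishes at some $t_1\in(0,a)$. By Lemma 1 it is negative on $(0,t_1)$ and positive on $(t_1,a]$. Therefore $\mu(a)>n$, $G>0$ on $(0,a)$, and $G'(0)>0$. ∎

In particular $n<m_*<1$ on the dAT line. At the critical point $\alpha\equiv1$, and item 1 holds with $a=b=0$.

### B. The stationarity equations

Let $w=(a,\ell,m)$, with $a,\ell\ge0$ and $m\in C[0,1]$, and put $b=a+\ell$. To $(n,w)$ we associate the function $\alpha$ equal to $n$ on $[0,a)$, to $m((t-a)/\ell)$ on $[a,b)$, and to $1$ afterwards. Define $\mathcal F=(\mathcal F_0,\mathcal F_1,\mathcal F_2)$, with values in $C[0,1]\times\mathbb R^2$, by

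$$\mathcal F_0(s)=m(s)-\mu(a+\ell s),\qquad\mathcal F_1=\int_0^1s\,S(as,n)\,ds,\qquad\mathcal F_2=[C^2]_a-\beta^{-2}.$$

These quantities are related to $G$ by

$$G(a)=a\mathcal F_2-a^2\mathcal F_1,\qquad G'(a)=\mathcal F_2,\qquad G''=-2[C^3]\,\mathcal F_0\ \text{ on }(a,b).\tag{10}$$

For $(n,\beta)\in\overline{\mathcal R}$, let $w(n,\beta)$ be the data of the minimizer, with $m(s)=\mu(a+\ell s)$. By Proposition 3 it solves $\mathcal F=0$. At $n=a=0$ this uses $S(0,0)=0$.

The map $w(n,\beta)$ is continuous on $\overline{\mathcal R}$. Indeed, along a convergent sequence of parameters the minimizers converge in $L^1$, by compactness and uniqueness. Let $[a',b']$ be a limit point of their supports. It contains the limiting support $[a,b]$, and $G=G'=0$ on it. So it equals $[a,b]$, by item 1 of Proposition 3. The uniform convergence of $m$ follows.

The next two lemmas are proved in Appendices B and C.

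**Lemma 4.** For every polynomial $F$ in $u,C,D,\dots$, the functions $s\mapsto[F]_{as}$ and $s\mapsto[F]_{a+\ell s}$, as elements of $C[0,1]$, are real analytic in $(n,w)$ for $a,\ell>0$. All their derivatives extend continuously to $a,\ell\ge0$. The same holds for $\mathcal F$ and $\mathcal P$, jointly with $\beta$. The operator $\partial_w\mathcal F$ is Fredholm of index zero.

**Lemma 5.** Fix $\beta>1$. Let $(n_\epsilon,w_\epsilon)$, $\epsilon\ge0$, be a $C^2$ curve that starts at the data of a minimizer with $\ell>0$ and satisfies $\mathcal F=O(\epsilon^2)$. Suppose that $n_\epsilon$ is constant, or that $n_0=0$. Then, with dots denoting derivatives at $\epsilon=0$,

$$(m(0)-n)\,\dot a=0,\qquad\dot a+\dot\ell=0,\qquad\dot m(s)=\mu'(a+\ell s)(\dot a+s\dot\ell),$$

and $\|\alpha_\epsilon-\alpha_0\|_{L^1}=o(\epsilon)$.

We also need two elementary expansions.

*A short support.* Suppose two bounded order parameters agree outside $[a,b]$ and have the same integral over it. Then

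$$\text{their values of }G(a)\text{ and of }G'(a)\text{ differ by }O(\ell^2).\tag{11}$$

To see this, integrate the equation for $u$. With $u,C,D$ on the right evaluated at time $b$,

$$u(a,\cdot)=u+\tfrac\ell2D+\Big(\int_a^b\alpha\Big)uC+O(\ell^2),$$

and the same holds after any number of $x$-derivatives. On $[0,a]$ the two evolutions obey the same equation, so the difference remains $O(\ell^2)$.

*A short first plateau* (compare [9]). Put $C_0=C(0,0)$ and $W=D_x(0,0)$. Since $D$ and $D_{xx}$ are odd in $x$,

$$G''(0)=-2nC_0^3,\qquad G'''(0)=W^2+O(n^2),\qquad G''''(0)=O(n).$$

Higher derivatives are bounded on $[0,a)$ by (7). Hence, for $0\le t\le a$,

$$S(t,n)=-2nC_0^3+W^2t+O((n+a)^3),\qquad\mathcal F_1=-nC_0^3+\tfrac13W^2a+O((n+a)^3).\tag{12}$$

We always have $W<0$. Indeed, $D$ solves a homogeneous linear parabolic equation, vanishes at $x=0$, and is negative for $x>0$ at the final time. So Hopf's lemma applies.

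### C. Analyticity and smoothness up to the boundary

**Proposition 6.** The operator $\partial_w\mathcal F$ is invertible at $w(n,\beta)$ for every $(n,\beta)\in\overline{\mathcal R}$.

*Proof.* By Lemma 4 it suffices to show that a vector $\dot w=(\dot a,\dot\ell,\dot m)$ in the kernel vanishes. There are four cases.

*The interior.* Apply Lemma 5 to $w+\epsilon\dot w$. Since $m(0)>n$, it gives $\dot a=0$, then $\dot\ell=0$, then $\dot m=0$.

*The edge $n=0$, $\beta>1$.* Here $a=0$ and $\ell>0$. By (12), the linearization of $\mathcal F_1$ is $W^2\dot a/3$. So $\dot a=0$, and Lemma 5 again gives $\dot w=0$.

In the remaining two cases $\ell=0$. Then $\partial_m\mathcal F_0$ is the identity and $\partial_m\mathcal F_1=\partial_m\mathcal F_2=0$. It is enough to show that $(\mathcal F_1,\mathcal F_2)$ has a nonsingular Jacobian in $(a,\ell)$, with $m$ held fixed.

*The dAT line.* Here $a=t_*>0$ and $m\equiv m_*$. By (10) we may use $(G(a),G'(a))$ in place of $(\mathcal F_1,\mathcal F_2)$. Put

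$$\vartheta=\frac{1-m_*}{1-n},\qquad t_0=a+\vartheta\ell.$$

The step from $n$ to $1$ at $t_0$ has the same integral as $\alpha$. Apply (11), and expand the function $G$ of this step from $t_0$ back to $a$. To first order in $t_0-t_*$ and $\ell$,

$$G(a)=\big(Q_n'(t_*)-\beta^{-2}\big)(t_0-t_*),$$

$$G'(a)=\partial_t\langle\operatorname{sech}^4\rangle_{n,t_*}(t_0-t_*)-2K(m_*-n)\vartheta\,\ell .$$

This system is triangular. Its diagonal entries are nonzero, by Lemma 2 and $n<m_*<1$.

*The critical point.* Here $n=a=\ell=0$, $m\equiv0$ and $W=-2$. By (12), $\partial_a\mathcal F_1=4/3$ and $\partial_\ell\mathcal F_1=0$. At $a=0$ we have $C_0=E\operatorname{sech}^2(\sqrt\ell\,g)=1-\ell+O(\ell^2)$, so $\partial_\ell\mathcal F_2=-2$. ∎

In $\mathcal R$ we have $a,\ell>0$. The analytic implicit function theorem gives a locally unique solution of $\mathcal F=0$. By continuity it coincides with $w(n,\beta)$. Thus $w$ and $P=\mathcal P(\alpha)$ are real analytic in $\mathcal R$.

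Moreover,

$$\nabla w=-(\partial_w\mathcal F)^{-1}\,\partial_{(n,\beta)}\mathcal F.$$

By induction, each higher derivative of $w$ is a polynomial in $(\partial_w\mathcal F)^{-1}$ and the derivatives of $\mathcal F$. By Lemma 4, Proposition 6 and the continuity of $w$, all these factors extend continuously to $\overline{\mathcal R}$. Therefore $w$ and $\Phi$ are smooth on $\overline{\mathcal R}$.

### D. The transition on the dAT line

Fix $\beta>1$ and let $\delta=n_{dAT}-n\downarrow0$. By smoothness, $\ell$, $a-t_*$ and $m-m_*$ are $O(\delta)$.

Let $\alpha$ be the minimizer. Let $\alpha^0$ be the step from $n$ to $1$ with the same integral, located at $t_0\in(a,b)$. Put

$$\eta=\alpha-\alpha^0,\qquad\alpha^\theta=\alpha^0+\theta\eta,\qquad h(t)=\int_a^t\eta,\qquad d=h(t_0).$$

The function $h$ vanishes at $a$ and $b$. Its slope is $m_*-n+O(\delta)$ before $t_0$ and $m_*-1+O(\delta)$ after. Hence

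$$\ell=\frac{(1-n)\,d}{(m_*-n)(1-m_*)}+O(\delta^2),\qquad\int_a^bh^2=\frac{d^2\ell}3+O(\delta^4).\tag{13}$$

Let $G_\theta$ be the function $G$ of $\alpha^\theta$. By (11), $G_\theta(a)$ and $G_\theta'(a)$ are $O(\delta^2)$. On $(a,b)$,

$$G_\theta''=2K(m_*-\alpha^\theta)+O(\delta)=2K(1-\theta)\eta+O(\delta).$$

Integrating, we obtain on $[a,b]$

$$G_\theta'=2K(1-\theta)h+O(\delta^2),\qquad G_\theta=O(\delta^2).\tag{14}$$

Take $\theta=0$ and $t=t_0$. The second estimate says that $Q_n(t_0)-t_0/\beta^2=O(\delta^2)$. Since the zero $t_*$ is simple, $t_0=t_*+O(\delta^2)$. It follows that $\mathcal P(\alpha^0)=P_{RS}(t_*)+O(\delta^4)$. The first estimate now gives

$$\lambda=2Kd+O(\delta^2).$$

Finally, (8), an integration by parts and (14) give

$$\mathcal P(\alpha)-\mathcal P(\alpha^0)=-\frac12\int_0^1\!d\theta\int_a^bh\,G_\theta'\,dt=-\frac K2\int_a^bh^2+O(\delta^4).$$

Substituting (13) and $d=\lambda/2K+O(\delta^2)$ proves (5).

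The difference $\Phi-\Phi_{RS}$ is smooth up to the line from below and vanishes there to order exactly three, because $\partial_n\lambda<0$. Above the line it is zero. This proves part (b). Together with Sections III and IV C, it also completes part (a).

### E. The expansion in $n$

Fix $\beta>1$. Apply Lemma 5 to the curve of minimizers, parametrized by $n$. It shows that $\alpha$ moves by $o(n)$ in $L^1$. The quantities $C_0$ and $W$ are smooth in $n$ and Lipschitz in $\alpha$. They therefore differ from their equilibrium values by $O(n^2)$, and below we use those values.

At equilibrium $G'(0)=0$ and $\alpha'(0)=\mu'(0)=W^2/2C_0^3$. Hence

$$C_0=\frac1\beta,\qquad\dot q(0)=\frac2{\beta^5W^2}.$$

Since $a=O(n)$, equation (12) together with $\mathcal F_1=0$ and $G(a)=G'(a)=0$ gives

$$a=\frac{3n}{\beta^3W^2}+O(n^3),\qquad G(t)=\frac{W^2}6\,t(t-a)^2+O(n^5)\quad(0\le t\le a).$$

As $G$ vanishes on $[a,b]$, formula (8) yields

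$$\partial_nP=\frac12\int_0^aG=\frac{W^2a^4}{144}+O(n^6)=\frac{9\,n^4}{16\,\beta^{12}W^6}+O(n^6).$$

So $\partial_n^j\Phi(0,\beta)=0$ for $j=1,2,3,4,6$, and $c_5=-9/(80\beta^{13}W^6)$. This is the value in (6), and it extends continuously to $\beta=1$. Taylor's formula gives (6) with

$$\Phi_7(n,\beta)=\frac1{6!}\int_0^1(1-s)^6\,\partial_n^7\Phi(sn,\beta)\,ds,$$

which is smooth on $\overline{\mathcal R}$.

The double expansion follows by applying Taylor's formula first in $n$, and then in $\tau$ along the edge $n=0$. This proves part (c).

As a consistency check, near $T_c$ one has $n_{dAT}\simeq4\tau/3$, $m_*\simeq2\tau$ and $\lambda\simeq\tau\delta$. Then (5) becomes $\tau^2\delta^3/32$. This is the cubic Taylor term of Kondor's $-9n^5/5120$ about $n=4\tau/3$.

### F. The sample complexity

We now prove the Corollary. W.-K. Chen [14] showed that $n\mapsto n^{-1}\ln E\,e^{nF}$ is convex when $F$ is a convex Lipschitz function of a Gaussian vector. Thus $P$ is convex in $n$.

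By (6), $\partial_nP>0$ for small $n$, and hence for all $n>0$. So $(nP)''=2P'+nP''>0$. The function $f(n)=\partial_n(n\Phi)$ is therefore a decreasing $C^1$ diffeomorphism from $(0,\infty)$ onto $(-\infty,f_{typ})$.

The Gärtner–Ellis theorem gives

$$L(f(n))=\beta n^2\,\partial_n\Phi,\qquad L'(f(n))=\beta n.$$

By parts (a) and (b), $f(n)$ is analytic except at $n_{dAT}$, where its second derivative jumps. This proves the statement about regularity.

By (6), $y=(6|c_5|)^{1/5}n\,(1+O(n^2))$ is a smooth coordinate up to $n=0$, and $L=5\beta c_5n^6+O(n^8)$ is smooth in $n$. The stated expansion follows. ∎

## V. Conclusions

For $n>0$ and positive temperature, the three curves in the diagram of Parisi and Rizzo are the only singularities of $\Phi$. The dAT transition is of third order at every $T<1$. In the RSB phase the $n^5$ law takes the exact form (6), valid from $n=0$ to the dAT line and up to the critical temperature. The double series in $n$ and $\tau$ is a true asymptotic expansion. We have not rechecked the coefficients tabulated in [1].

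Three questions are not addressed. We do not decide whether the series converge. Our estimates are locally uniform in $\beta$ and do not cover $T=0$. For $T>1$, we do not study $L$ in the range of free energies skipped by the first-order jump.

## Appendix A: The crossing property

We prove Lemma 1. The inequalities (A1) and the strategy are Lopatto's [7]. The argument for $V_{xxx}$ goes back to Ellis and Newman [15].

Write the density of $X_t$ as $e^{m\varphi-V}$, and put

$$z=-\frac D{2C},\quad c=mC,\quad A=z_x-c,\quad R=zA-A_x,\quad U=V_x+z-mu.$$

The Feynman–Kac formula, applied successively to $C,D,\dots$, shows that $C$ is comparable to $e^{-2|x|}$ and that all its derivatives are $O(e^{-2|x|})$. So $z$ and its derivatives are bounded.

Let $\mathsf b$ be a Brownian bridge on $[0,t]$. Let $\pi$ be the measure $d\alpha$ on $[0,t)$, including the mass $\alpha(0)$ at $0$, plus an atom $m-\alpha(t-)$ at $t$. Girsanov's formula gives

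$$V=\frac{x^2}{2t}-\ln E\exp\Big(-\int\varphi\big(s,\tfrac stx+\mathsf b_s\big)\,\pi(ds)\Big)+\text{const}.$$

The second term has bounded derivatives of every positive order. These formulas pass to the limit, with their $x$-derivatives, under approximation of $\alpha$ by step functions with the same $\alpha(t-)$ and $\alpha(t)$.

We claim that for $x\ge0$,

$$A\ge0,\qquad R\ge0,\qquad V_{xxx}\le0,\qquad V_{xx}\ge1/t.\tag{A1}$$

It suffices to treat step functions. On an interval where $\alpha=m$, let $\mathcal L=\partial_t+\frac12\partial_x^2+(mu-2z)\partial_x$. Differentiating the equation for $\varphi$ gives

$$\mathcal LA=(2A+c)A,\qquad\mathcal LR=(5A+c)R-3zA^2.$$

At the final time $A=(1-m)C$ and $R=3(1-m)uC$. Lowering $m$ by $\gamma$ adds $\gamma C$ to $A$ and $3\gamma zC$ to $R$. The backward maximum principle gives $A\ge0$, and hence $z\ge mu\ge0$ on $x\ge0$. It then gives $R\ge0$ on $x\ge0$, since $R$ is odd.

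On the same intervals $e^{-V}$ solves the forward heat equation. So $Y=V_{xxx}$ satisfies

$$Y_t=\tfrac12Y_{xx}-V_xY_x-3V_{xx}Y.$$

The function $Y$ is odd and vanishes on the first interval. Raising $m$ by $\gamma$ adds $\gamma D$ to it, and $D\le0$ on $x\ge0$. The maximum principle gives $Y\le0$ on $x\ge0$. Finally, $V_{xx}-1/t$ is nonincreasing on $x\ge0$ and has a bounded primitive, so it is nonnegative. This proves (A1). In particular $U_x=V_{xx}+A>0$, and $U>0$ for $x>0$.

Now put $\omega=C^2e^{m\varphi-V}$ and $\chi=2z^2-c$. Then

$$\omega_x=-(U+3z)\omega,\qquad\chi_x=z(4A+6c),\qquad S=2\int_{\mathbb R}\omega\chi.$$

With $I(x)=\int_x^\infty\omega\chi$, we have $I(0)=S/4$ and

$$(\omega z-I)_x=-\omega\,(zU+z^2-A).\tag{A2}$$

If $m=1$, then $A=0$, and integrating (A2) over $x>0$ gives $S<0$.

Suppose next that $S=0$. Then $m>0$, so $\chi$ increases strictly on $x>0$. Hence $I>0$ there. Also

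$$(zU+z^2-A)_x=(zU)_x+z(A+2c)+R\ge0.$$

By (A2), the function $\omega z-I$ first increases and then decreases. It vanishes at $0$ and at $\infty$, so it is nonnegative.

Define $\Psi=3A+\frac12(U^2-U_x-z^2-z_x)$. Two integrations by parts give

$$\int\omega\chi\,(U^2-U_x)=\int\omega\big[\chi_{xx}-6z\chi_x+(9z^2-3z_x)\chi\big].$$

Substitute $z_x=A+c$ and $c_x=-2zc$. Both $S_1/2$ and $\int\omega(\chi\Psi+2zR)$ are then found to equal

$$\int\omega\,\big(8z^4-8z^2A-32z^2c+2A^2+4Ac+5c^2\big).$$

Since $\Psi_x=zA-2R+UU_x-\frac12V_{xxx}$, one more integration by parts yields

$$S_1=4\int_0^\infty\Big[I\,\big(zA+UU_x-\tfrac12V_{xxx}\big)+2(\omega z-I)R\Big]dx>0.$$

All boundary terms at infinity vanish because $\omega$ has Gaussian decay. ∎

## Appendix B: Dependence on the parameters

We prove Lemma 4. Rescale each of $[0,a]$ and $[a,b]$ to $[0,1]$. Each stretch then has a length $\varrho$, equal to $a$ or $\ell$, and a continuous coefficient $m(s)$, which is the constant $n$ on the first stretch.

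Let $H$ be the heat semigroup. Let $B_k$ be the space of functions whose derivatives of order $0,\dots,k$ are bounded and uniformly continuous. On a stretch, $u$ and the conditional expectations $v(s,s',x)=E[F(s',X_{s'})\mid X_s=x]$ satisfy

$$u(s)=H_{\varrho(1-s)}u(1)+\varrho\int_s^1m(r)\,H_{\varrho(r-s)}(uu_x)(r)\,dr,$$

$$v(s,s')=H_{\varrho(s'-s)}F(s')+\varrho\int_s^{s'}m(r)\,H_{\varrho(r-s)}(uv_x)(r,s')\,dr.$$

The averages in the lemma are obtained by solving these equations on the two stretches in succession, starting from $u=\tanh$ at $b$, and evaluating at $x=0$.

*Analyticity.* For complex $\varrho$ near a positive number, $H_{\varrho r}$ is holomorphic in $\varrho$. Its norm is $O(1)$ on $B_k$ and $O(r^{-1/2})$ from $B_{k-1}$ to $B_k$. So the right-hand sides are holomorphic maps on the spaces of continuous $B_k$-valued functions of $s$, or of $s\le s'$. Their derivatives in the unknowns are Volterra operators with integrable kernels, and have spectral radius zero. The implicit function theorem gives analytic dependence on $\varrho$, $m$ and the terminal data, for every $k$.

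*The boundary.* Differentiate the equations $i$ times in the parameters and $j$ times in $x$, with $i+j\ge1$ in the case of $u$. Each resulting derivative $Y$ of $u$ or $v$ solves

$$Y_s+\varrho\big(\tfrac12Y_{xx}+muY_x+pY\big)=\text{source}.$$

The coefficient $p$ is a constant multiple of $mu_x$, which is bounded. The source is a polynomial in the parameters, the directions of differentiation, and derivatives that come earlier in the lexicographic order of $(i,j)$. For $v$ we regard all derivatives of $u$ as already estimated.

The maximum principle and induction bound every $Y$, uniformly for bounded $m$ and $0<\varrho\le\text{const}$. Every derivative in the parameters is therefore Lipschitz on bounded sets, and extends continuously to $\varrho=0$.

The claim for $\mathcal F$ follows because $[C^3]>0$. The claim for $\mathcal P$ follows from

$$\varphi(0,0)=\ln2+\tfrac12\int_0^{\beta^2}C(t,0)\,dt,$$

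where $C(t,0)=1$ for $t\ge b$.

*The Fredholm property.* By (7), the map from $w$ to the function $s\mapsto\mu(a+\ell s)$ is differentiable with values in $C^1[0,1]$. This space embeds compactly in $C[0,1]$. Hence $\partial_w\mathcal F$ differs from an isomorphism by a compact operator. ∎

## Appendix C: Rigidity of the minimizer

We prove Lemma 5, using the control representation of Auffinger and Chen [11].

Let $\alpha$ and $\tilde\alpha$ be bounded, and put $\eta=\tilde\alpha-\alpha$. Let $X$ be the diffusion of $\alpha$, and set

$$M_t=u(t,X_t),\qquad Y_t=X_t+\int_0^t\eta M.$$

Itô's formula gives

$$\tilde\varphi(0,0)=E\Big[\ln2\cosh Y_{\beta^2}-\frac12\int\tilde\alpha M^2+\frac12\int\tilde\alpha\,\big(M-\tilde u(t,Y_t)\big)^2\Big].$$

If $\tilde\alpha\ge-\gamma$ with $\gamma\ge0$, the last term is at least $-O(\gamma\|\eta\|_1^2)$. For bounded $\xi$ there is $c>0$ such that

$$\ln\cosh(x+\xi)\ge\ln\cosh x+\xi\tanh x+c\,\xi^2\operatorname{sech}^2x.$$

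Take $x=X_{\beta^2}$ and $\xi=\int\eta M$, and use that $M$ is a martingale with final value $\tanh X_{\beta^2}$. We obtain

$$\mathcal P(\tilde\alpha)-\mathcal P(\alpha)\ge\frac12\int\eta G+c\,E\big[\xi^2\operatorname{sech}^2X_{\beta^2}\big]-O(\gamma\|\eta\|_1^2).$$

If $\alpha\ge0$, exchanging the roles gives $\mathcal P(\alpha)-\mathcal P(\tilde\alpha)\ge-\frac12\int\eta\tilde G$. Adding the two inequalities,

$$c\,E\big[\xi^2\operatorname{sech}^2X_{\beta^2}\big]\le\frac12\int\eta\,(\tilde G-G)+O(\gamma\|\eta\|_1^2).\tag{C1}$$

Apply this with $\alpha=\alpha_0$ and $\tilde\alpha=\alpha_\epsilon$. Then $\gamma=O(\epsilon)$. Also $\|\eta\|_1=O(\epsilon)$, because $\mu$ is $C^1$ on $[a,b]$.

By (10), $\tilde G$ and $\tilde G'$ are $O(\epsilon^2)$ on $[a_\epsilon,b_\epsilon]$, while $G$ and $G'$ vanish on $[a,b]$. The second derivatives are bounded. So $G$ and $\tilde G$ are both $O(\epsilon^2)$ within distance $O(\epsilon)$ of $[a,b]$. This neighbourhood contains the support of $\eta$, since either $n_\epsilon$ is constant or $a=0$. The right side of (C1) is therefore $O(\epsilon^3)$.

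Write $s=(t-a)/\ell$. The measures $\epsilon^{-1}\eta\,dt$ converge weakly to

$$\zeta=\big[\dot m(s)-\mu'(t)(\dot a+s\dot\ell)\big]\mathbf 1_{(a,b)}\,dt-(m(0)-n)\,\dot a\,\delta_a-(1-m(1))(\dot a+\dot\ell)\,\delta_b.$$

When $n_0=0$ we have $m(0)=0$, and the first plateau contributes only $O(\epsilon^2)$ to $\|\eta\|_1$.

The paths of $M$ are continuous. Dividing (C1) by $\epsilon^2$ and using Fatou's lemma, we get $\int M\,d\zeta=0$ almost surely. Since $M_0=0$ and $dM=C\,dB$,

$$0=E\Big(\int M\,d\zeta\Big)^2=\int_0^{\beta^2}\zeta\big([t,\beta^2]\big)^2\,[C^2]_t\,dt.$$

Thus $\zeta$ vanishes on $(0,\beta^2]$. It has no atom at $0$, because $a=0$ implies $m(0)=n=0$. As $m(1)<1$, the three identities of the lemma follow.

Finally, $\eta/\epsilon$ tends uniformly to zero on the common part of the two intervals $[a,b)$ and $[a_\epsilon,b_\epsilon)$. The end pieces have mass $o(\epsilon)$, because the atoms of $\zeta$ vanish. Hence $\|\eta\|_1=o(\epsilon)$. ∎
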